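\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\be}{{\bf e}}
\newcommand{\qi}{{\bf i}}
\newcommand{\qj}{{\bf j}}
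\newcommand{\qk}{{\bf k}}

\title{Optimal Low Rank Pure Quaternion Approximation\\ for Random Pure Quaternion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A color image is a pure quaternion matrix, and Song, Ding and Ng asked for its nearest pure quaternion matrix of rank $r$. One of their test inputs is an $m\times n$ Gaussian matrix, for which the optimal error was not known. We determine the optimal decrease of the squared error, to leading order, for comparable $m,n$ and every $r=o(n)$. It is $8rn$ for square matrices. For rectangular matrices and growing $r$, it has infinitely many phase transitions in the aspect ratio $n/m$, at which the real ranks of the minimizer jump. These transitions come from a sharp nuclear norm inequality for pure quaternion matrices, whose extremal matrices are direct sums of $p\times q$ blocks with $|p-q|\le4$. A power iteration built from the blocks attains the optimum up to a factor $1-\epsilon$ in $O(mnr)$ operations. On the same inputs, the fraction of the optimum attained by alternating projections tends to zero.
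\end{abstract}

\section{Introduction}

The three channels of an RGB image can be stored in a quaternion matrix $\bA=A_1\qi+A_2\qj+A_3\qk$. Such a matrix has zero real part and is called pure. Truncating its quaternion singular value decomposition (QSVD) \cite{zhang} lowers the rank but usually destroys purity. For this reason Song, Ding and Ng \cite{sdn} introduced the problem
\begin{equation}\label{pmain}
\min_{\bX\in\mathcal V_r}\|\bA-\bX\|_F^2,\qquad
\mathcal V_r=\{\bX\in\HH^{m\times n}:\ \re(\bX)=0,\ \rank(\bX)\le r\}.
\end{equation}
(They require the rank to equal $r$, which gives the same infimum.) They treated it by alternating projections. Later work includes a tangent space acceleration \cite{sn}, nonnegativity constraints \cite{lyu}, and pure quaternion matrix completion \cite{cn}.

The guarantee in \cite{sdn} concerns inputs close to the feasible set. Their second table reports experiments on Gaussian matrices, which are far from that set, and they point out that the minimizer is unknown there. We ask what the optimum of this experiment is. To our knowledge the question has not been studied. Its answer says how much noise the model \eqref{pmain} can fit, and it gives a benchmark for algorithms.

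The unconstrained optimum is a sum of $r$ matrices of rank one, and one might expect the same here with pure summands. Consider, however,
\begin{equation}\label{ex1}
\bB=\begin{pmatrix}
\qj&\qk&0&\qi&\qi/\sqrt3\\
\qi&0&\qk&-\qj&\qj/\sqrt3\\
0&\qi&\qj&0&-2\qk/\sqrt3
\end{pmatrix}.
\end{equation}
This matrix satisfies $(\qi,\qj,\qk)\bB=0$ and has rank two. Hence $P\bB Q^T\in\mathcal V_2$ for all real $P\in\R^{m\times3}$ and $Q\in\R^{n\times5}$. For large Gaussian inputs with $m:n=3:5$, matrices of this form turn out to be asymptotically optimal, and sums of two pure rank-one matrices do not. Other aspect ratios call for other blocks, of arbitrarily large rank.

\subsection{The Contribution}

We measure an approximation by the decrease of the squared error, and write
$$
\gain(\bX)=\|\bA\|_F^2-\|\bA-\bX\|_F^2,\qquad E_r(\bA)=\max_{\bX\in\mathcal V_r}\gain(\bX).
$$
Call a pair $(p,q)$ of positive integers \emph{admissible} if $4$ divides $p+q$ and $|p-q|\le4$. An \emph{$r$-list} is a finite list of admissible pairs $(p_b,q_b)$, repetitions allowed, with $\sum_b(p_b+q_b)=4r$. For positive real $m,n$, put
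\begin{equation}\label{Phi}
\Phi_r(m,n)=\max_{r\text{-lists}}\ \sum_b\big(\sqrt{mp_b}+\sqrt{nq_b}\big)^2 .
\end{equation}
Let $A_1,A_2,A_3$ have independent standard normal entries, let $n/m\to\gamma\in(0,\infty)$, and let $r=o(n)$. We prove the following.
\begin{enumerate}[(1)]
\item $E_r(\bA)/\Phi_r(m,n)\to1$ in probability. For every fixed $\epsilon>0$, a gain of $(1-\epsilon)E_r(\bA)$ is reached in $O(mnr)$ operations (Proposition \ref{lower} and Theorem \ref{main}).
\item If $r\to\infty$, the limit of $E_r(\bA)/(rm)$ has a corner at each term of an explicit sequence of aspect ratios $2.439,\,1.825,\,1.581,\ldots$ decreasing to $1$. Between the corners, the ranks of the two real unfoldings of the minimizer are asymptotically in the ratios $1:3,\ 2:4,\ 3:5,\ldots$ (Theorem \ref{phase}). Pure summands of bounded rank cannot be optimal for all $\gamma$ (Proposition \ref{needed}).
\item Alternating projections started at $\bA$ achieve a vanishing fraction of $E_r(\bA)$ in the limit (Theorem \ref{collapse}).
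\end{enumerate}

The main step is deterministic. Theorem \ref{ineq} finds the exact maximum of a weighted sum of two nuclear norms on the unit sphere of $\mathcal V_r$.

Several ingredients come from other areas. The sizes of our blocks occur in the classification of real subspaces of a quaternion vector space by Dlab and Ringel \cite{dr}; see also \cite{pan}. We do not need that classification, but our bound $|p-q|\le4$ adapts the standard dimension count for stable quiver representations, cf.\ \cite{king}. We construct the blocks by alternating two complements, as is done for sums of projections \cite{krs} and tight fusion frames \cite{cfmwz}. The probabilistic upper bound uses the easy direction of Lehner's norm formula \cite{lehner}, whose nuclear norm form is studied by Kunisky \cite{kun}, and the strong convergence theorem of Chen, Garza-Vargas and van Handel \cite{cgv}.

Section \ref{sec:pre} collects facts on quaternion and random matrices. Section \ref{sec:ineq} proves the nuclear norm inequality. Section \ref{sec:main} contains the algorithm, the optimal value and the phase transitions. Alternating projections are analyzed in Section \ref{sec:ap}, and Section \ref{sec:con} concludes.

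\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Quaternion Matrices and Their Unfoldings}

Boldface letters denote quaternion objects, and $(\be_0,\be_1,\be_2,\be_3)=(1,\qi,\qj,\qk)$. For $\bU=\sum_{a=0}^3U_a\be_a\in\HH^{m\times s}$ we set $\widetilde U=[U_0,U_1,U_2,U_3]\in\R^{m\times4s}$. Then
$$
\re(\bU\bV^*)=\sum_aU_aV_a^T=\widetilde U\widetilde V^T .
$$
The inner product is $\langle\bX,\bY\rangle=\re\tr(\bX^*\bY)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. Since $\mathcal V_r$ is a closed cone,
\begin{equation}\label{cone}
E_r(\bA)^{1/2}=\max_{0\ne\bX\in\mathcal V_r}\langle\bA,\bX\rangle/\|\bX\|_F ,
\end{equation}
and every nonzero minimizer of \eqref{pmain} attains this maximum.

The \emph{unfoldings} of a pure matrix $\bX$ are $[X_1,X_2,X_3]$ and $[X_1^T,X_2^T,X_3^T]$. We denote their ranks by $p(\bX),q(\bX)$ and their nuclear norms by $\nu_1(\bX),\nu_2(\bX)$. Their Gram matrices are
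$$
R(\bX)=\sum_aX_aX_a^T=\re(\bX\bX^*),\qquad C(\bX)=\sum_aX_a^TX_a=\re(\bX^*\bX),
$$
so that
\begin{equation}\label{nu}
\nu_1(\bX)=\tr R(\bX)^{1/2}\le\sqrt{p(\bX)}\,\|\bX\|_F,\quad
\nu_2(\bX)=\tr C(\bX)^{1/2}\le\sqrt{q(\bX)}\,\|\bX\|_F .
\end{equation}

\begin{definition}
A pure matrix $\bT\in\HH^{p\times q}$ is \emph{reduced} if $R(\bT)$ and $C(\bT)$ are invertible. It is \emph{balanced} if both are positive multiples of the identity. A balanced matrix is \emph{normalized} if $R(\bT)=qI_p$ and $C(\bT)=pI_q$, which can be arranged by scaling.
\end{definition}

Balanced matrices give equality in \eqref{nu}. Every nonzero pure $\bX$ can be written as $P\bT Q^T$, where $P,Q$ are real with orthonormal columns and $\bT$ is reduced of size $p(\bX)\times q(\bX)$. Passing from $\bX$ to $\bT$ preserves the rank, the Frobenius norm, $\nu_1$ and $\nu_2$.

\begin{lemma}\label{ranks}
Let $\bX=\bU\bV^*$ be pure of rank $s$, where $\bU$ and $\bV$ have $s$ columns. Then $p(\bX)=\rank\widetilde U$, $q(\bX)=\rank\widetilde V$, and $p(\bX)+q(\bX)\le4s$.
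\end{lemma}

\begin{proof}
Both factors have full column rank. So for real $x$, the conditions $x^T\bX=0$, $x^T\bU=0$ and $x^T\widetilde U=0$ are equivalent. This gives $p(\bX)$, and $q(\bX)$ is obtained in the same way. As $\widetilde U\widetilde V^T=0$, the two row spaces are orthogonal in $\R^{4s}$.
\end{proof}

For $m=n$, the lemma and the form $P\bT Q^T$ give $\dim\mathcal V_r\le4rn+12r^2$. When $n\ge8r$, this is below the value $3(m+n)r-3r^2$ stated in Section 2 of the arXiv version of \cite{sdn}. We do not use the results of that section.

\subsection{Random Matrices}

From now on $\bA$ is the pure $m\times n$ matrix whose $3mn$ real entries are independent and standard normal. All limits refer to
\begin{equation}\label{regime}
n\to\infty,\qquad n/m\to\gamma\in(0,\infty),\qquad 1\le r=o(n).
\end{equation}
Constants may depend on $\gamma$. ``With high probability'' means with probability tending to one, and $o_P,O_P$ denote bounds in probability. We use Gaussian concentration, the semicircle and Marchenko--Pastur laws, and the usual norm bounds for Gaussian matrices \cite{agz}. We also need the following result.

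\begin{theorem}[Theorem 1.1 in \cite{cgv}]\label{strong}
Let $S_0,\dots,S_3$ be independent $N\times N$ GOE matrices with off-diagonal variance $1/N$, and let $s_0,\dots,s_3$ be a free semicircular family. For every $d$ there is $c>0$ with the following property. If $0<\eta\le1$ and $\mathcal P$ is a noncommutative polynomial of degree $d$ with matrix coefficients of dimension at most $e^{cN\eta^2}$, then
$$
\mathbb P\big[\|\mathcal P(S_0,\dots,S_3)\|\ge(1+\eta)\|\mathcal P(s_0,\dots,s_3)\|\big]\le\frac N{c\eta}e^{-cN\eta^2}.
$$
\end{theorem}

The next two statements are proved in the Appendix. The first explains why the nuclear norms are relevant.

\begin{proposition}\label{upper}
Let $1\le K=o(n)$ and $\epsilon>0$. With high probability, every pure $\bX\in\HH^{m\times n}$ with $p(\bX),q(\bX)\le K$ satisfies
$$
\langle\bA,\bX\rangle\le\sqrt m\,\nu_1(\bX)+\sqrt n\,\nu_2(\bX)+\epsilon\sqrt{Kn}\,\|\bX\|_F .
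$$
\end{proposition}

The second is a standard moment computation; see \cite{ht} for complex analogues.

\begin{lemma}\label{moments}
Fix a normalized balanced $\bT\in\HH^{p\times q}$ and let $M=\sum_aT_a\otimes A_a$. There is a compactly supported probability measure on $[0,\infty)$, with moments $\mu_j$ and largest support point $(\sqrt{p/\gamma}+\sqrt q)^2$, such that for every $j\ge1$,
$$
\frac1m\tr\big[(MM^T/n)^j\big]_{uv}\to\mu_j\delta_{uv},\qquad
\frac1m\tr\big[(M^TM/n)^j\big]_{uv}\to\frac pq\,\mu_j\delta_{uv}
$$
in probability. Here $[\,\cdot\,]_{uv}$ denotes a block of size $m\times m$ and $n\times n$, respectively.
\end{lemma}

\section{A Sharp Inequality for Pure Quaternion Matrices}\label{sec:ineq}

By Lemma \ref{ranks}, a balanced $p\times q$ matrix has rank at least $(p+q)/4$. We first show that this rank is attained for admissible pairs.

\begin{lemma}\label{blocks}
For every admissible $(p,q)$ there is a balanced $\bT\in\HH^{p\times q}$ of rank $(p+q)/4$.
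\end{lemma}

\begin{proof}
Call $\bU\in\HH^{p\times s}$ \emph{tight} if $\bU^*\bU=I_s$ and $\re(\bU\bU^*)=(s/p)I_p$. If $\bU$ is tight, $s<p$, and $[\bU,\bU_\perp]$ is unitary, then $\bU_\perp$ is tight.

Let $\bU$ be tight with $q=4s-p>0$. Choose $\bV\in\HH^{q\times s}$ so that the rows of $\sqrt{p/s}\,\widetilde U$ and $\sqrt{q/s}\,\widetilde V$ together form an orthonormal basis of $\R^{4s}$. The sum $\sum{\bf w}^*{\bf w}$ over a real orthonormal basis of $\HH^{1\times s}$ does not depend on the basis, and so equals $4I_s$. Hence
$$
(p/s)I_s+(q/s)\bV^*\bV=4I_s .
$$
Thus $\bV$ is tight. The matrix $\bT=\bU\bV^*$ is pure and has rank $s$. It is balanced, because $\bT\bT^*=\bU\bU^*$ and $\bT^*\bT=\bV\bV^*$.

If $p<q$, we can repeat the construction with $\bV_\perp\in\HH^{q\times(q-s)}$ in place of $\bU$. This turns the pair $(p,q)$ into $(q,2q-p)$. Start from the tight matrices $I_1$, $I_2$, and the complement of the tight column $\frac12(1,\qi,\qj,\qk)^T$. We obtain the chains
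$$
(1,3),(3,5),(5,7),\ldots;\qquad(2,6),(6,10),\ldots;\qquad(4,8),(8,12),\ldots,
$$
which contain all admissible pairs with $p<q$. Conjugate transposition covers $p>q$. Finally, $\bU=(1,\qi)^T/\sqrt2$ gives $(2,2)$, and direct sums of this block give $(2s,2s)$.
\end{proof}

The matrix \eqref{ex1} is such a block for $(3,5)$. We now prove the main result of this section.

\begin{theorem}\label{ineq}
Let $x,y>0$. Every pure quaternion matrix $\bX$ of rank at most $r$, of any size, satisfies
\begin{equation}\label{nuc}
x\,\nu_1(\bX)+y\,\nu_2(\bX)\le\Phi_r(x^2,y^2)^{1/2}\,\|\bX\|_F .
\end{equation}
The constant is attained. If $\bX\ne0$ gives equality, then $(p(\bX),q(\bX))=\sum_b(p_b,q_b)$ for an $r$-list that attains $\Phi_r(x^2,y^2)$.
\end{theorem}

\begin{proof}
Write $W=x\nu_1+y\nu_2$. By Lemma \ref{ranks}, every value of $W(\bX)/\|\bX\|_F$ already occurs for matrices of size $4r\times4r$. Hence this ratio has a maximum $\lambda$. Take any maximizer and pass to its reduced form $\bT\in\HH^{p\times q}$, scaled so that $\|\bT\|_F=1$.

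First, we show that $\rank\bT=r$ and $p+q=4r$. Let $s=\rank\bT$ and $\epsilon>0$. If $s<r$, replacing $\bT$ by $\diag(\bT,\epsilon\qi)$ increases $W$ by $(x+y)\epsilon$ and the Frobenius norm by $O(\epsilon^2)$. This contradicts maximality.

Suppose that $p+q<4s$, and factor $\bT=\bU\bV^*$ as in Lemma \ref{ranks}. There is a nonzero ${\bf v}\in\HH^{1\times s}$ such that $\widetilde v$ is orthogonal to the rows of $\widetilde U$ and $\widetilde V$. The matrix $\bT_\epsilon=[\bT,\ \epsilon\bU{\bf v}^*]$ is pure of rank $s$, and $q(\bT_\epsilon)=q+1$ by Lemma \ref{ranks}. Its second unfolding is therefore that of $\bT$ with one more row $\epsilon w$, where $w$ has a distance $d>0$ from the span of the old rows. The nuclear norm of a block triangular matrix is at least that of its block diagonal part, so $\nu_2(\bT_\epsilon)\ge\nu_2(\bT)+\epsilon d$. Also $\nu_1(\bT_\epsilon)\ge\nu_1(\bT)$ and $\|\bT_\epsilon\|_F=1+O(\epsilon^2)$. This is again a contradiction.

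Second, we split $\bT$ into balanced blocks. Since $R=R(\bT)$ and $C=C(\bT)$ are invertible, the function $W-\lambda\|\cdot\|_F$ on the pure $p\times q$ matrices is differentiable at $\bT$. Its gradient is
$$
{\bf D}=xR^{-1/2}\bT+y\bT C^{-1/2}-\lambda\bT .
$$
The curve $t\mapsto e^{t(xR^{-1/2}-\lambda I)}\,\bT\,e^{tyC^{-1/2}}$ consists of pure matrices of rank $r$, and its velocity at $t=0$ is ${\bf D}$. Maximality gives $\|{\bf D}\|_F^2=0$.

Make $R$ and $C$ diagonal by real orthogonal changes of basis. Then the $(u,v)$ entry of $\bT$ vanishes unless $xR_{uu}^{-1/2}+yC_{vv}^{-1/2}=\lambda$. As $\bT$ has no zero row or column, this relation matches the distinct eigenvalues of $R$ bijectively with those of $C$. Thus $\bT$ is a direct sum of balanced blocks. Direct summands of a balanced matrix are balanced. So we may assume that $\bT=\bigoplus_b\bT_b$, where each $\bT_b\in\HH^{p_b\times q_b}$ is balanced and cannot be split further by real orthogonal changes of basis. Ranks add over the blocks. The first step and Lemma \ref{ranks} therefore force $p_b+q_b=4\rank\bT_b$ for every $b$.

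Third, we show that $|p_b-q_b|\le4$. Fix one block $\bB=\bT_b$, with $R(\bB)=\alpha I$ and $C(\bB)=\beta I$. Consider the real algebra
$$
\mathcal E=\{(F,H)\in\R^{p_b\times p_b}\times\R^{q_b\times q_b}:\ F\bB=\bB H\}.
$$
It is closed under transposition, because for all real $F,H$,
$$
\|F\bB-\bB H\|_F^2=\alpha\|F\|_F^2+\beta\|H\|_F^2-2\sum_a\tr(B_a^TF^TB_aH)=\|F^T\bB-\bB H^T\|_F^2 .
$$
If $(F,H)\in\mathcal E$, it follows that $F^TF\,\bB=\bB\,H^TH$. Unless these two symmetric matrices are the same multiple of the identity, their eigenspaces split $\bB$. Thus every nonzero element of $\mathcal E$ is invertible in $\mathcal E$. By the Frobenius theorem on real division algebras, $\dim\mathcal E\le4$.

On the other hand, write $\bB=\bU\bV^*$ with $s=(p_b+q_b)/4$ columns. The condition $\re(\bU\bZ\bV^*)=0$ imposes $p_bq_b$ real linear equations on $\bZ\in\HH^{s\times s}$. Its solution space has dimension at least
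$$
4s^2-p_bq_b=(p_b-q_b)^2/4 .
$$
The rows of $\widetilde U$ and of $\widetilde V$ are bases of two subspaces of $\R^{4s}$ that are orthogonal complements. So for each solution $\bZ$ there are unique real matrices $F,H$ with $\bU\bZ=F\bU$ and $\bV\bZ^*=H^T\bV$. Then $F\bB=\bU\bZ\bV^*=\bB H$. The map $\bZ\mapsto(F,H)\in\mathcal E$ is linear, and it is injective because $\bU$ has full column rank. Hence $(p_b-q_b)^2\le16$, and the pairs $(p_b,q_b)$ form an $r$-list.

Finally, put $w_b=x\sqrt{p_b}+y\sqrt{q_b}$. Since the blocks are balanced,
$$
\lambda=\sum_bw_b\|\bT_b\|_F\le\Big(\sum_bw_b^2\Big)^{1/2}\le\Phi_r(x^2,y^2)^{1/2}.
$$
Conversely, take a maximizing $r$-list and form the direct sum of the blocks of Lemma \ref{blocks}, scaled to have Frobenius norms $x\sqrt{p_b}+y\sqrt{q_b}$. This matrix gives equality in \eqref{nuc}. So both inequalities in the last display are equalities, which also proves the last assertion.
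\end{proof}

\section{Optimal Approximation of Random Matrices}\label{sec:main}

\subsection{The Algorithm and the Optimal Value}

For each admissible pair, fix a normalized block from Lemma \ref{blocks}. For a block $\bT$, the matrix $M$ of Lemma \ref{moments} represents the following map and its adjoint:
$$
M(Q)=\re(\bA Q\bT^*),\qquad M^T(P)=\re(\bA^*P\bT),\qquad P\in\R^{m\times p},\ Q\in\R^{n\times q}.
$$
We have $\langle\bA,P\bT Q^T\rangle=\langle M^T(P),Q\rangle$. This suggests running the power method on $M$, separately for each block.

\begin{algorithm}[!h]
\caption{Power iteration with balanced blocks}\label{alg1}
\textbf{Input:} A pure matrix $\bA\in\HH^{m\times n}$ and positive integers $r,s_0,J$.\\
1: Maximize the sum in \eqref{Phi} over the $r$-lists with $p_b+q_b\le4s_0$ for all $b$;\\
2: \textbf{for} each $b$, with block $\bT_b$ and map $M_b$\\
3: \quad draw a fresh Gaussian matrix $G_b\in\R^{m\times p_b}$;\\
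4: \quad $P_b=(M_bM_b^T/n)^J(G_b)$,\quad $Q_b=M_b^T(P_b)/\sqrt n$;\\
5: \quad $\bX_b=\sqrt n\,P_b\bT_bQ_b^T/\|P_b\|_F^2$;\\
6: \textbf{end}\\
\textbf{Output:} $\bX=\sum_b\bX_b$.
\end{algorithm}

The output always lies in $\mathcal V_r$. Line 1 is a knapsack problem, which dynamic programming solves in $O(rs_0)$ steps. The other lines take $O(Jmnr)$ arithmetic operations.

\begin{proposition}\label{lower}
For every $\epsilon>0$ there are $s_0$ and $J$, depending only on $\epsilon$ and $\gamma$, such that the output of Algorithm \ref{alg1} satisfies $\gain(\bX)\ge(1-\epsilon)\Phi_r(m,n)$ with high probability.
\end{proposition}

\begin{proof}
An admissible pair with $p+q=4s$ contributes at most $(2s+2)(\sqrt m+\sqrt n)^2$ to \eqref{Phi}, while $s$ copies of $(2,2)$ contribute $2s(\sqrt m+\sqrt n)^2$. Making this replacement whenever $s>s_0$ shows that the list in line 1 has value at least $(1-1/s_0)\Phi_r(m,n)$. Note also that $\Phi_r(m,n)\ge2rn$.

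Fix $s_0$ and $J$, so that only finitely many different blocks occur. The output does not depend on the scale of $G_b$, so let its entries have variance $1/m$. Condition on $\bA$, on the high probability event that all $\|A_a\|=O(\sqrt n)$. The pairs $(P_b,Q_b)$ are then independent. The matrices $P_b$ and $Q_b$ are centered Gaussian vectors of dimension $O(n)$, with covariances
$$
m^{-1}(M_bM_b^T/n)^{2J}\quad\text{and}\quad m^{-1}(M_b^TM_b/n)^{2J+1},
$$
both of norm $O(1/n)$. Thus each entry of $P_b^TP_b$ and $Q_b^TQ_b$ has conditional variance $O(1/n)$, and its conditional mean is one of the traces in Lemma \ref{moments}. There are at most $r=o(n)$ indices $b$. Chebyshev's inequality and a union bound give, uniformly in $b$,
$$
P_b^TP_b=\mu^{(b)}_{2J}I+o_P(1),\qquad Q_b^TQ_b=\frac{p_b}{q_b}\mu^{(b)}_{2J+1}I+o_P(1),
$$
where $\mu_j^{(b)}$ are the moments attached to $\bT_b$. Put $\lambda_b=\mu^{(b)}_{2J+1}/\mu^{(b)}_{2J}$. Using $\|\bT_b\|_F^2=p_bq_b$, we obtain
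$$
\langle\bA,\bX_b\rangle=n\frac{\|Q_b\|_F^2}{\|P_b\|_F^2}=n\lambda_b+o_P(n),\qquad\|\bX_b\|_F^2=n\lambda_b+o_P(n).
$$

With high probability all $\|P_b\|_F$ are bounded below, and then
$$
|\langle\bX_b,\bX_c\rangle|\le O(n)\,\|P_b^TP_c\|_F\,\|Q_b^TQ_c\|_F .
$$
For $b\ne c$, independence shows that each of the two norms on the right has conditional second moment $O(1/n)$. So the cross terms sum to $O_P(r^2)=o_P(rn)$. It follows that
$$
\gain(\bX)=2\langle\bA,\bX\rangle-\|\bX\|_F^2=n\sum_b\lambda_b+o_P(rn).
$$
As $J\to\infty$, the ratio $\lambda_b$ tends to the largest support point $(\sqrt{p_b/\gamma}+\sqrt{q_b})^2$. It remains to choose first $s_0$ and then $J$ large enough.
\end{proof}

The upper and lower bounds now match, which gives our main theorem.

\begin{theorem}\label{main}
Under \eqref{regime},
$$
\min_{\bX\in\mathcal V_r}\|\bA-\bX\|_F^2=\|\bA\|_F^2-(1+o_P(1))\,\Phi_r(m,n).
$$
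\end{theorem}

\begin{proof}
By Lemma \ref{ranks}, Proposition \ref{upper} with $K=4r$ applies to all of $\mathcal V_r$. Together with \eqref{cone} and Theorem \ref{ineq}, it gives $E_r(\bA)^{1/2}\le\Phi_r(m,n)^{1/2}+o_P(\sqrt{rn})$. Proposition \ref{lower} gives the reverse bound.
\end{proof}

For instance,
$$
\Phi_1(m,n)=\max\big\{(\sqrt m+\sqrt{3n})^2,\ 2(\sqrt m+\sqrt n)^2,\ (\sqrt{3m}+\sqrt n)^2\big\}.
$$
The Cauchy--Schwarz inequality gives $\Phi_r(m,n)\le4r(m+n)$, with equality exactly when some $r$-list has $p_b:q_b=m:n$ for all $b$. In particular $\Phi_r(n,n)=8rn$.

\subsection{Phase Transitions}

For admissible pairs, the number $c=(q-p)/(q+p)$ ranges over the compact set
$$
\mathcal C=\{0\}\cup\{\pm1/h:\ h=2,3,4,\ldots\}.
$$
The contribution of a pair to $\Phi_r(1,\gamma)$, divided by its rank $(p+q)/4$, depends only on $c$. The best such ratio is
\begin{align}\label{phi}
\varphi(\gamma)&=\max_{c\in\mathcal C}\ 2\big(\sqrt{1-c}+\sqrt{\gamma(1+c)}\big)^2\\
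&=2(1+\gamma)\max_{c\in\mathcal C}\Big[1+\cos\Big(\arcsin\frac{\gamma-1}{\gamma+1}-\arcsin c\Big)\Big].\nonumber
\end{align}
Thus $\Phi_r(1,\gamma)\le r\varphi(\gamma)$. Repeating a best pair and filling the remainder with $(2,2)$ shows that $\Phi_r(1,\gamma)/r\to\varphi(\gamma)$ as $r\to\infty$.

Put $\gamma_1=\infty$, and define $\gamma_2>\gamma_3>\cdots\to1$ by
$$
\arcsin\frac{\gamma_h-1}{\gamma_h+1}=\frac12\Big(\arcsin\frac1h+\arcsin\frac1{h+1}\Big).
$$
By the second formula in \eqref{phi}, the unique maximizer is $c=1/h$ when $\gamma_h<\gamma<\gamma_{h-1}$, and it is $c=0$ when $\gamma=1$. The case $\gamma<1$ is symmetric. By the first formula, $\varphi$ has a corner at every $\gamma_h$. Table \ref{table1} lists the first phases. The next theorem shows that the minimizers themselves change from one phase to the next.

\begin{table}[!h]
\centering
\caption{The first phases, with the smallest optimal block in each.}\label{table1}
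\begin{tabular}{|c|cccccc|}
\hline
$h$&2&3&4&5&6&7\\\hline
lower endpoint $\gamma_h$&2.439&1.825&1.581&1.449&1.366&1.309\\
block size&$1\times3$&$4\times8$&$3\times5$&$8\times12$&$5\times7$&$12\times16$\\
block rank&1&3&2&5&3&7\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{phase}
Assume \eqref{regime}, and let $\bX$ be any minimizer of \eqref{pmain}.
\begin{enumerate}[(1)]
\item If $r$ is fixed, then with high probability $(p(\bX),q(\bX))$ is the sum of an $r$-list that attains $\Phi_r(1,\gamma)$.
\item If $r\to\infty$, then $E_r(\bA)/(rm)\to\varphi(\gamma)$ in probability. If moreover the maximizer $c$ in \eqref{phi} is unique, then
$$
p(\bX)/r\to2(1-c),\qquad q(\bX)/r\to2(1+c)
$$
in probability. In particular, $p(\bX)/q(\bX)\to(h-1)/(h+1)$ for $\gamma_h<\gamma<\gamma_{h-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Phi_r(m,n)=(1+o(1))\,m\Phi_r(1,\gamma)$ uniformly in $r$. So the limit of $E_r(\bA)/(rm)$ follows from Theorem \ref{main}. Since $\bX$ attains \eqref{cone}, that theorem and Proposition \ref{upper} also give
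\begin{equation}\label{near}
\frac{\nu_1(\bX)+\sqrt\gamma\,\nu_2(\bX)}{\|\bX\|_F}\ge\Phi_r(1,\gamma)^{1/2}-o_P(\sqrt r).
\end{equation}

For (1), let $\mathcal K$ be the compact set of pure $4r\times4r$ matrices of unit Frobenius norm and rank at most $r$. Let $\mathcal O\subset\mathcal K$ consist of those for which $(p,q)$ is the sum of a maximizing list. Both $p$ and $q$ are lower semicontinuous. Their sum is at most $4r$ on $\mathcal K$ and equals $4r$ on $\mathcal O$. Hence $\mathcal O$ is open in $\mathcal K$. By Theorem \ref{ineq}, the maximum of $\nu_1+\sqrt\gamma\,\nu_2$ on $\mathcal K\setminus\mathcal O$ is strictly less than $\Phi_r(1,\gamma)^{1/2}$. Now apply \eqref{near} to the reduced form of $\bX$, padded with zeros.

For (2), put $z_i=\nu_i(\bX)/(\sqrt r\|\bX\|_F)$ and $\psi(y)=\varphi(y^2)^{1/2}$. Theorem \ref{ineq} and \eqref{near} give
$$
z_1+yz_2\le\psi(y)\quad\text{for all }y>0,\qquad z_1+\sqrt\gamma\,z_2\ge\psi(\sqrt\gamma)-o_P(1).
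$$
The function $\psi$ is the maximum of a compact family of affine functions, with a unique maximizer at $\sqrt\gamma$. It is therefore differentiable there, with derivative $\sqrt{2(1+c)}$. Subtract the two inequalities and let $y$ approach $\sqrt\gamma$ from either side. This yields $z_2^2\to2(1+c)$, and then $z_1^2\to2(1-c)$. By \eqref{nu}, $p(\bX)\ge rz_1^2$ and $q(\bX)\ge rz_2^2$. Since $p(\bX)+q(\bX)\le4r$, both limits follow.
\end{proof}

The differences in value between the phases are small: \eqref{phi} gives $r\Phi_1\ge\cos^2(\pi/24)\,\Phi_r>0.98\,\Phi_r$. Nevertheless, summands of unbounded rank are necessary for asymptotic optimality, in contrast with the Eckart--Young theorem.

\begin{proposition}\label{needed}
Let $h\ge3$ and $\gamma=(h+1)/(h-1)$, and assume that $h$ divides $2r$. There is $\epsilon_h>0$ such that the following holds with high probability. Every sum $\bX=\sum_b\bX_b$ of pure matrices with $\rank\bX_b<h/2$ and $\sum_b\rank\bX_b\le r$ satisfies $\gain(\bX)\le(1-\epsilon_h)E_r(\bA)$.
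\end{proposition}

\begin{proof}
Write the nonzero summands in reduced form $\bX_b=P_b\bT_bQ_b^T$, with $\bT_b\in\HH^{p_b\times q_b}$. Put $w_b=\sqrt{p_b}+\sqrt{\gamma q_b}$ and $t_b=\sqrt{p_b}/w_b$, and order the summands so that $t_b$ is nondecreasing. Apply a QR factorization to $[P_1,P_2,\ldots]$ and a QL factorization to $[Q_1,Q_2,\ldots]$. We get $\bX=P\bS Q^T$, where $P,Q$ have orthonormal columns and $\bS$ is block upper triangular with blocks $\bS_{bc}\in\HH^{p_b\times q_c}$.

Apply the triangle inequality and \eqref{nu} to the block rows $\bS_{b\cdot}$ and block columns $\bS_{\cdot b}$, and then use the Cauchy--Schwarz inequality:
\begin{align*}
\big(\nu_1(\bX)+\sqrt\gamma\,\nu_2(\bX)\big)^2
&\le\Big(\sum_bw_b\big(t_b\|\bS_{b\cdot}\|_F+(1-t_b)\|\bS_{\cdot b}\|_F\big)\Big)^2\\
&\le\Big(\sum_bw_b^2\Big)\sum_{b\le c}(1+t_b-t_c)\|\bS_{bc}\|_F^2\le\Big(\sum_bw_b^2\Big)\|\bX\|_F^2 .
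\end{align*}
Let $s_b=\rank\bX_b$. Then $w_b^2\le(1+\gamma)(p_b+q_b)\le4s_b(1+\gamma)$. Equality throughout would require $p_b+q_b=4s_b$ and $q_b-p_b=4s_b/h\in(0,2)$, which is impossible by parity. Only finitely many triples $(p_b,q_b,s_b)$ can occur, so $\sum_bw_b^2\le(1-2\epsilon_h)\,4r(1+\gamma)$ for some $\epsilon_h>0$. Proposition \ref{upper} now gives
$$
\gain(\bX)\le(1-2\epsilon_h)\,4r(m+n)+o_P(rn).
$$
On the other hand, $\Phi_r(1,\gamma)=4r(1+\gamma)$, by repeating the pair $(h-1,h+1)$ if $h$ is even and $(2h-2,2h+2)$ if $h$ is odd. Theorem \ref{main} completes the proof.
\end{proof}

The case $h=4$, $r=2$ is the example of the Introduction.

\section{Alternating Projections on Random Matrices}\label{sec:ap}

Let $\pi_1$ be a rank-$r$ QSVD truncation and let $\pi_2(\bY)=\bY-\re(\bY)$. The method ``AltProj'' of \cite{sdn} is
$$
\bX^0=\bA,\qquad\bX^{t+1}=\pi_2(\pi_1(\bX^t)).
$$
On a Gaussian input, each step after the first does little more than multiply the iterate by $3/4$.

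\begin{theorem}\label{collapse}
Assume \eqref{regime} and put $\sigma=\sqrt3(\sqrt m+\sqrt n)$. For each fixed $t\ge1$,
\begin{equation}\label{decay}
\|\bX^t\|_F^2=\big((3/4)^{2t-1}+o_P(1)\big)\,r\sigma^2 .
\end{equation}
Moreover, $\limsup_{t\to\infty}|\gain(\bX^t)|/E_r(\bA)\to0$ in probability.
\end{theorem}

\begin{proof}
First, we bound the singular values $\sigma_i$ of $\bA$ from below. Let $L_a\in\R^{4\times4}$ represent left multiplication by $\be_a$ on $\HH$. The matrix $\frac2{\sqrt3}\sum_{a=1}^3L_a\be_a$ is balanced and normalized. The singular values of $\sum_aL_a\otimes A_a$ are those of $\bA$, each repeated four times. By Lemma \ref{moments}, for every $\epsilon>0$ a positive fraction of them exceed $(1-\epsilon)\sigma$ with high probability. Hence $\sigma_r\ge(1-o_P(1))\sigma$.

Second, we study the singular vectors. Write $\pi_1(\bA)=\bU\Sigma\bV^*$, and put $G_U=\widetilde U^T\widetilde U$ and $G_V=\widetilde V^T\widetilde V$. These $4r\times4r$ matrices have trace $r$. Their eigenvalues lie in $[0,1]$, since $\widetilde U\widetilde U^T=\re(\bU\bU^*)\preceq I$ and likewise for $\bV$. The matrix $\bZ=\pi_2(\bU\bV^*)$ satisfies
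$$
R(\bZ)=\widetilde U(I-G_V)\widetilde U^T,\qquad C(\bZ)=\widetilde V(I-G_U)\widetilde V^T .
$$
Therefore $p(\bZ),q(\bZ)\le4r$ and
$$
\nu_1(\bZ)=\|G_U^{1/2}(I-G_V)^{1/2}\|_*\le\sqrt3\,r .
$$
The same bound holds for $\nu_2(\bZ)$. Proposition \ref{upper} gives
$$
\sigma_1+\cdots+\sigma_r=\langle\bA,\bZ\rangle\le\sqrt m\,\nu_1(\bZ)+\sqrt n\,\nu_2(\bZ)+o_P(r\sqrt n).
$$
The case $r=1$ shows that $\sigma_1\le(1+o_P(1))\sigma$. For general $r$, the lower bound on $\sigma_r$ shows that both $\nu_i(\bZ)$ equal $\sqrt3\,r-o_P(r)$. So for a suitable orthogonal matrix $O$,
$$
\|\sqrt3\,G_U^{1/2}-(I-G_V)^{1/2}O\|_F^2=6r-2\sqrt3\,\nu_1(\bZ)=o_P(r).
$$
Both matrices on the left have bounded spectral norm. Multiplying each by its transpose gives $\|3G_U+G_V-I\|_F=o_P(\sqrt r)$. In the same way $\|G_U+3G_V-I\|_F=o_P(\sqrt r)$. Thus $G_U$ and $G_V$ are within $o_P(\sqrt r)$ of $I/4$ in the Frobenius norm. By polar decomposition there are $\bU',\bV'$, within $o_P(\sqrt r)$ of $\bU,\bV$, with $G_{U'}=G_{V'}=I/4$. Setting $\bY=\bU'\bV'^*$, we obtain
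\begin{equation}\label{start}
\|\pi_1(\bA)-\sigma\bY\|_F=o_P(\sqrt{rn}).
\end{equation}

Third, we compute one step at $\pi_2(\bY)$. For ${\bf q}\in\HH$, the identity $G_{U'}=I/4$ gives
$$
\bU'^*{\bf q}\bU'=\frac14\sum_{a=0}^3\be_a^*{\bf q}\be_a\,I_r=\re({\bf q})I_r .
$$
So the $4r$ columns of $\be_0\bU',\dots,\be_3\bU'$ are orthonormal, and the same holds for $\bV'$. Now
$$
\pi_2(\bY)=\frac34\bY+{\bf N},\qquad{\bf N}=-\frac14\sum_{a=1}^3(\be_a\bU')(\be_a\bV')^* .
$$
The nonzero singular values of $\pi_2(\bY)$ are therefore $3/4$, with multiplicity $r$, and $1/4$, with multiplicity $3r$. In particular $\pi_1(\pi_2(\bY))=\frac34\bY$ and $\|\pi_2(\bY)\|_F^2=3r/4$.

This step is stable. For any matrix ${\bf E}$, let ${\bf D}=\pi_1(\pi_2(\bY)+{\bf E})-\frac34\bY$. Since $\frac34\bY$ is also a best rank-$r$ approximation of $\frac34\bY+3{\bf N}$, we have $6\langle{\bf N},{\bf D}\rangle\le\|{\bf D}\|_F^2$. The optimality of $\pi_1$ gives $\|{\bf D}\|_F^2\le2\langle{\bf N}+{\bf E},{\bf D}\rangle$. Together these imply $\|{\bf D}\|_F\le3\|{\bf E}\|_F$. By \eqref{start}, homogeneity and induction,
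$$
\|\bX^t-(3/4)^{t-1}\sigma\,\pi_2(\bY)\|_F=o_P(\sqrt{rn})
$$
for each fixed $t\ge1$. This proves \eqref{decay}.

Finally, neither projection increases the Frobenius norm, and $\langle\bA,\bX^t\rangle=\langle\bA,\pi_1(\bX^{t-1})\rangle$. Hence for all $t>t_0$,
$$
|\gain(\bX^t)|\le2\sqrt r\,\sigma_1\|\bX^{t_0}\|_F+\|\bX^{t_0}\|_F^2 .
$$
By Theorem \ref{main}, $E_r(\bA)$ is of order $r\sigma^2$. Apply \eqref{decay} with $t_0$ fixed and arbitrarily large.
\end{proof}

Theorem \ref{collapse} does not conflict with local convergence results, since $\bA$ is far from $\mathcal V_r$. It concerns the start $\bX^0=\bA$ and says nothing about the Douglas--Rachford initialization of \cite{sdn}.

The proof also covers the baseline ``QsvdTr'' of \cite{sdn}, which truncates at rank $r/4$ and deletes the real part. By \eqref{decay} with $t=1$, its gain is $(2-\frac34+o_P(1))\frac r4\sigma^2$. Table \ref{table2} collects the limits for square matrices.

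\begin{table}[!h]
\centering
\caption{Limits in probability of $\gain/(rn)$ for $m=n$ and $r=o(n)$.}\label{table2}
\begin{tabular}{|c|c|c|c|c|}
\hline
QSVD (not pure)&optimum of \eqref{pmain}&Algorithm \ref{alg1}, $J\to\infty$&QsvdTr&AltProj, $t\to\infty$\\\hline
$12$&$8$&$8$&$15/4$&$0$\\\hline
\end{tabular}
\end{table}

These are asymptotic statements, and we report no new experiments. At the sizes $n\le500$ tested in \cite{sdn}, AltProj is still better than QsvdTr.

\section{Conclusion}\label{sec:con}

We have solved the low rank pure quaternion approximation problem, to leading order in the gain, for Gaussian inputs and $r=o(n)$. The optimal gain is the knapsack value \eqref{Phi}, and a power iteration attains it to any fixed relative accuracy. The block sizes in that formula are forced by a sharp nuclear norm inequality, and their discreteness produces infinitely many phase transitions in the aspect ratio. Alternating projections started at the input lose asymptotically all of the gain. Our arguments do not cover ranks proportional to $n$ or non-Gaussian entries.

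\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{upper}}:
For a pure $\bT\in\HH^{K\times K}$, put
$$
F(\bT)=\max_{P,Q}\langle\bA,P\bT Q^T\rangle,\qquad W(\bT)=\sqrt m\,\nu_1(\bT)+\sqrt n\,\nu_2(\bT),
$$
where $P\in\R^{m\times K}$ and $Q\in\R^{n\times K}$ have orthonormal columns. We must show that $F\le W+\epsilon\sqrt{Kn}$ on the unit sphere. There $W=O(\sqrt{Kn})$ by \eqref{nu}. Fix $\eta\in(0,1/2)$, and let $N=m+n$, $\alpha_1=1/(1+\gamma)$ and $\alpha_2=\gamma/(1+\gamma)$.

First, fix a reduced $\bT$ of unit norm, with Gram matrices $R$ and $C$. Define the positive definite matrices
$$
\Lambda_1=\sqrt{\alpha_1}R^{1/2}+\sqrt{\alpha_2}\sum_aT_aC^{-1/2}T_a^T,\qquad
\Lambda_2=\sqrt{\alpha_2}C^{1/2}+\sqrt{\alpha_1}\sum_aT_a^TR^{-1/2}T_a .
$$
Both have trace $w=\sqrt{\alpha_1}\nu_1(\bT)+\sqrt{\alpha_2}\nu_2(\bT)$. Let $B_a=\Lambda_1^{-1/2}T_a\Lambda_2^{-1/2}$. Since $P\Lambda_1^{1/2}$ and $Q\Lambda_2^{1/2}$ have Frobenius norm $\sqrt w$,
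\begin{equation}\label{a1}
F(\bT)\le w\,\Big\|\sum_aB_a\otimes A_a\Big\| .
\end{equation}

Second, we compare the $A_a$ with GOE matrices. Let $\tau$ be the semicircle law on $[-2,2]$, and choose $x_0$ with $\tau([x_0,2])=\alpha_1$. By the Weierstrass theorem there are $\theta>0$ and real polynomials $f_1,f_2$, depending only on $\eta$ and $\gamma$, such that
$$
f_1\ge1\text{ on }[x_0-\theta,3],\qquad f_2\ge1\text{ on }[-3,x_0+\theta],
$$
$$
|f_i|\le1+\eta\text{ on }[-2,2],\qquad\int f_i^2\,d\tau\le(1+\eta)^2\alpha_i .
$$
Let $S_0,\dots,S_3$ be as in Theorem \ref{strong}. Let the columns of $O_1$ and $O_2$ be orthonormal eigenvectors of $S_0$ for its $m$ largest and its $n$ smallest eigenvalues. By orthogonal invariance we may take $A_a=\sqrt N\,O_1^TS_aO_2$. With high probability the two groups of eigenvalues lie in $[x_0-\theta,3]$ and $[-3,x_0+\theta]$. Then $O_i=f_i(S_0)O_iD_i$ with $\|D_i\|\le1$. Theorem \ref{strong} now shows that, with probability tending to one uniformly in $\bT$,
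\begin{align}\label{a2}
\frac1{\sqrt N}\Big\|\sum_aB_a\otimes A_a\Big\|&\le\Big\|\sum_aB_a\otimes f_1(S_0)S_af_2(S_0)\Big\|\nonumber\\
&\le(1+\eta)\Big\|\sum_aB_a\otimes f_1(s_0)s_af_2(s_0)\Big\| .
\end{align}

Third, we bound the last norm by Lehner's method. Realize $s_a=\ell_a+\ell_a^*$ by the creation operators of orthonormal vectors $e_0,\dots,e_3$ on the full Fock space $\mathcal F$. For $b\ge1$, the operator $s_0$ acts on the vectors $e_0^{\otimes j}\otimes e_b\otimes\xi$ just as it acts on the vectors $e_0^{\otimes j}$. Hence
$$
\ell_a^*f_i(s_0)^2\ell_b=\delta_{ab}\int f_i^2\,d\tau\qquad(a,b\ge1).
$$
Let $\xi,\zeta\in\mathbb C^K\otimes\mathcal F$, and let $K\times K$ matrices act on the first factor. Then
\begin{align*}
\Big|\Big\langle\xi,\sum_a\big(T_a\otimes f_1(s_0)\ell_af_2(s_0)\big)\zeta\Big\rangle\Big|
&\le\|R^{1/4}\xi\|\,\Big\|\sum_a\big(R^{-1/4}T_a\otimes f_1(s_0)\ell_af_2(s_0)\big)\zeta\Big\|\\
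&\le(1+\eta)^2\sqrt{\alpha_1}\,\|R^{1/4}\xi\|\,\Big\langle\zeta,\sum_aT_a^TR^{-1/2}T_a\zeta\Big\rangle^{1/2}.
\end{align*}
Taking adjoints, the same argument bounds the corresponding term with $\ell_a^*$ by
$$
(1+\eta)^2\sqrt{\alpha_2}\,\|C^{1/4}\zeta\|\,\Big\langle\xi,\sum_aT_aC^{-1/2}T_a^T\xi\Big\rangle^{1/2}.
$$
By the inequality $2uv\le u^2+v^2$, the sum of the two bounds is at most
$$
\tfrac12(1+\eta)^2\big(\langle\xi,\Lambda_1\xi\rangle+\langle\zeta,\Lambda_2\zeta\rangle\big).
$$
So the last norm in \eqref{a2} is at most $(1+\eta)^2$. By \eqref{a1}, the median of $F(\bT)$ is at most $(1+\eta)^4W(\bT)$ for all large $n$, uniformly in $\bT$.

Finally, we let $\bT$ vary. Reduced matrices are dense, so the unit sphere has an $\eta$-net $\mathcal N$ of at most $(6/\eta)^{3K^2}$ reduced matrices. Each $F(\bT)$ is a $1$-Lipschitz function of $\bA$. It therefore exceeds its median by $\eta\sqrt{Kn}$ with probability at most $e^{-\eta^2Kn/2}$. Since $K=o(n)$, a union bound gives $F\le W+O(\eta)\sqrt{Kn}$ on $\mathcal N$ with high probability. Both $F$ and $W$ are seminorms in $\bT$. Hence the maximum of $F$ on the sphere is at most $(1-\eta)^{-1}\max_{\mathcal N}F=O(\sqrt{Kn})$, and the bound $F\le W+O(\eta)\sqrt{Kn}$ extends to the whole sphere. Choose $\eta$ small. \qed

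\vspace{3mm}
\noindent{\bf Proof of Lemma \ref{moments}}:
The $p\times p$ matrix formed by the first family of traces is
\begin{equation}\label{a3}
\sum_{a_1,\dots,a_{2j}}\frac{\tr(A_{a_1}A_{a_2}^T\cdots A_{a_{2j}}^T)}{mn^j}\ T_{a_1}T_{a_2}^T\cdots T_{a_{2j}}^T .
\end{equation}
The variance of each scalar coefficient tends to zero by the Gaussian Poincar\'e inequality. By Wick's formula, its mean is a sum over the pairings $\varpi$ of $\{1,\dots,2j\}$ whose pairs carry equal labels $a_i$. A pairing identifies the steps of a closed bipartite walk two by two, and yields a connected graph with $j$ edges. It survives in the limit only if the graph has $j+1$ vertices, that is, only if $\varpi$ is noncrossing. In that case let $e(\varpi)$ be the number of pairs whose smaller element is even. The graph has $1+e(\varpi)$ row vertices and $j-e(\varpi)$ column vertices, so the pairing contributes $\gamma^{-e(\varpi)}$ in the limit.

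For a noncrossing $\varpi$, sum the products of the $T_a$ over all compatible labels. Removing adjacent pairs one at a time by $\sum_aT_aT_a^T=qI$ and $\sum_aT_a^TT_a=pI$ gives $p^{e(\varpi)}q^{j-e(\varpi)}I_p$. So \eqref{a3} converges in probability to $\mu_jI_p$, where
$$
\mu_j=\sum_{\varpi\text{ noncrossing}}(p/\gamma)^{e(\varpi)}q^{j-e(\varpi)} .
$$
By the same expansion, these are the limiting spectral moments of $GG^T/n$ for a standard Gaussian $G\in\R^{mp\times nq}$. They are thus the moments of a Marchenko--Pastur law with upper edge $(\sqrt{p/\gamma}+\sqrt q)^2$.

Applying the argument to the transposes shows that the second family of traces also converges to a multiple of the identity. The multiple is $(p/q)\mu_j$, because $\tr(M^TM)^j=\tr(MM^T)^j$. \qed

\end{document}
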